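# The Optimal Order of Convergence with One Column per Iteration for Separable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

**The Optimal Order of Convergence with One Column per Iteration for Separable Nonlinear Systems.** We consider analytic systems $F_1(x_1)+\dots+F_n(x_n)=0$ with a nonsingular Jacobian at the solution. Let $\tau_n$ be the positive root of $t^n=t^{n-1}+1$. We give a locally convergent method of $R$-order at least $\tau_n$ which, after a starting phase, uses one value of $F$ and changes one column of its matrix per iteration. We prove that no deterministic method has a higher order on this class if each iteration applies one continuous linear functional to the components of $F$. This covers function values and exact columns of the Jacobian, with unlimited memory.

*AMS Subject Classification:* 65H10.

*Key words:* Nonlinear systems, Quasi-Newton methods, separable variables, optimal order.

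**Die optimale Konvergenzordnung bei einer Spalte pro Iteration für separable nichtlineare Systeme.** Für separable analytische Systeme mit regulärer Lösung geben wir ein lokal konvergentes Verfahren der $R$-Ordnung mindestens $\tau_n$ an, das nach einer Startphase pro Iteration einen Funktionswert benötigt und eine Spalte ändert. Kein deterministisches Verfahren, das pro Iteration ein stetiges lineares Funktional auf die Komponenten von $F$ anwendet, erreicht auf dieser Klasse eine höhere Ordnung.

## 1. Introduction

Let $F=(f_1,\dots,f_n)^T$ be a mapping of $n$ real unknowns. We wish to solve $F(x)=0$ when the variables separate:

$$F(x)=F_1(x_1)+\dots+F_n(x_n),\qquad F_j(x_j)\in\mathbb R^n. \tag{1}$$

We assume that $F$ is evaluated as a whole, so that the terms $F_j$ are not available individually.

The Quasi-Newton method of Martínez ([10], see also [8, 11]) computes $x^{k+1}=x^k-B_k^{-1}F(x^k)$ and uses the new value of $F$ to correct a single column of $B_k$. Martínez observed that this should be particularly suitable for systems of the form (1), and explained in this way its good performance on two test problems. His observation leads to a question that we have not found in the literature: *how fast can a separable system be solved with one new column of information per iteration?*

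Let $\tau_n\in(1,2]$ be the positive root of

$$t^n=t^{n-1}+1 .$$

With one evaluation per iteration, Broyden's method has $R$-order at least $2^{1/(2n)}$ (Gay [7]). The sequential secant method has $R$-order at least $\tau_{n+1}$ if its points stay in general position ([12, 15]). Jankowska [9] and Woźniakowski [16] studied maximal orders for stationary iterations, and Brent [1] compared the efficiencies of many methods. None of these results uses (1).

For $n=1$, interpolation methods approach the order $2$ ([14]), and Brent, Winograd and Wolfe [2] proved that function values allow no more. The recent bounds of Colbrook [5], for one equation, and of Castro Marín [4], for systems, concern methods without memory.

In this paper we show that for analytic systems with a regular solution the answer is exactly $\tau_n$. Thus a separable system in $n$ unknowns can be solved with the order that the secant method has for $n-1$ unknowns. No deterministic method does better in the worst case, even if it may ask for an exact column of the Jacobian, or any other continuous linear measurement, in place of a function value.

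For the second assertion we perturb $F$ while the method runs, as in [2]. In one variable, a perturbation can be made to vanish at a new point $z$ by multiplying it by $x-z$. This destroys separability. We use instead an inequality between Gram determinants of derivatives (Lemma 3.1). These determinants are related to Wronskians, which are the tool of [5] in the scalar case.

In Section 2 we describe the method, including a sparse version, and prove its local convergence. Section 3 contains the proof of optimality. In Section 4 we compare efficiencies, and Section 5 contains conclusions.

## 2. Local Convergence Theorem

On $\mathbb R^n$, $\|\cdot\|$ denotes the maximum norm. Matrices carry the induced norm, and $e_j$ is the $j$-th unit vector.

**General Hypotheses:** Let $F(x^*)=0$, let $A=F'(x^*)$ be nonsingular, and suppose that for some $K\ge1$ and all $\|x-x^*\|\le 1/(2K)$

$$f_i(x)=\sum_{j=1}^n\sum_{m\ge1}\beta_{ijm}(x_j-x_j^*)^m,\qquad |\beta_{ijm}|\le K^m .$$

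Such a $K$ exists whenever (1) holds and $F$ is analytic at $x^*$.

As in [6], the unknowns are partitioned into $q$ groups. For each $i$ we are given $q$ unknowns, one from each group, such that $f_i$ depends on no others. The choice $q=n$ is always possible, and it is the main case.

Put $\tau=\tau_q$, $\theta=1/(16q)$ and $l(a)=1+(a\bmod q)$. Since $(1+1/q)^{q-1}\le q$, we have $\tau\ge1+1/q$. Hence

$$\tau^{q-1}=1/(\tau-1)\le q. \tag{2}$$

Let $\Pi_k$ be the space of polynomials $p_1(t_1)+\dots+p_q(t_q)$ in which the degree of $p_l$ is at most the number of $a\in\{0,\dots,k-1\}$ with $l(a)=l$. It has dimension $k+1$ and is invariant under translations.

**Lemma 2.1:** *Let $f(t)=\sum_{l=1}^q\sum_{m\ge1}\beta_{lm}t_l^m$ with $|\beta_{lm}|\le K^m$. Let $k\ge q$ and $d=\lfloor k/q\rfloor$. Suppose that $0<h_0\le1/(4K)$, $0<h_{a+1}\le h_a/100$, and that $u^0,\dots,u^k\in\mathbb R^q$ satisfy*

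$$\|u^a-h_ae_{l(a)}\|\le\theta h_a .$$

*Then a unique $p\in\Pi_k$ interpolates $f$ at these points. For $\|t\|\le h_k$ and every $l$,*

$$|p(t)-f(t)|\le E,\qquad \Big|\frac{\partial (p-f)}{\partial t_l}(t)\Big|\le \frac{E}{h_k},\qquad\text{where } E=10q^2(10K)^{d+1}\prod_{m=0}^d h_{k-mq}.$$

*Proof:* Put $m(a)=\lceil (k-a)/q\rceil$ and $\varphi_a(t)=t_{l(a)}^{m(a)}$. Then $\varphi_0,\dots,\varphi_k$ is a basis of $\Pi_k$, and $\varphi_k=1$. Define

$$H_m=10h_{k-(m-1)q},\qquad \sigma_0=1,\qquad \sigma_m=H_1\cdots H_m\qquad(1\le m\le d+1).$$

For $0\le b\le k$ let $s_b=u^b_{l(b)}=\|u^b\|$ and $\kappa_b=s_b^{m(b)}/\sigma_{m(b)}$.

If $m>m(b)$ then $H_m\ge10h_b$. If $1\le m\le m(b)$ then $H_m\le10h_{b+1}\le h_b/10$. Since $|s_b-h_b|\le h_b/16$, it follows that

$$s_b^m/\sigma_m\le 8^{-|m-m(b)|}\kappa_b\qquad(0\le m\le d+1). \tag{3}$$

Consider the matrix $M_{ab}=\varphi_a(u^b)/(\sigma_{m(a)}\kappa_b)$, whose diagonal entries equal $1$. Fix a column $b$.

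The indices $a\ne b$ with $l(a)=l(b)$ or $a=k$ have distinct exponents $m(a)\neq m(b)$. By (3), they contribute at most $2/7$ to $\sum_{a\ne b}|M_{ab}|$.

For the other indices $a\neq b$ we have $m(a)\ge1$ and $|u^b_{l(a)}|\le2\theta s_b$, so $|M_{ab}|\le(2\theta)^{m(a)}$. They contribute at most $2q\theta/(1-2\theta)\le1/7$.

Therefore $M$ is nonsingular, $p$ exists and is unique, and $\|y\|\le2\|M^Ty\|$ for all $y$.

Write $f=T+R$, where $T$ consists of the terms of the series that belong to $\Pi_k$. All terms of $R$ have degree at least $d+1$, so

$$|R(t)|\le2q(K\|t\|)^{d+1}\qquad\text{for }\|t\|\le1/(2K).$$

Write $p-T=\sum_a y_a\varphi_a/\sigma_{m(a)}$. The interpolation conditions say that $(M^Ty)_b=R(u^b)/\kappa_b$. Using (3) with $m=d+1$ we obtain

$$\|y\|\le4qK^{d+1}\sigma_{d+1}.$$

For complex $t$ with $\|t\|\le2h_k$ we have $|\varphi_a(t)|/\sigma_{m(a)}\le5^{-m(a)}$, and these numbers add up to at most $2q$. Also $|R(t)|\le2qK^{d+1}\sigma_{d+1}$. Thus $|p-f|\le10q^2K^{d+1}\sigma_{d+1}=E$ on this polydisc. Cauchy's estimate gives the bound for the derivatives. □

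**The Proposed Method:** Let $v^l\in\mathbb R^n$ have the entry $1$ at the unknowns of group $l$ and $0$ elsewhere. Given $x^0$ with $F(x^0)\ne0$, put

$$h=\|F(x^0)\|^{1/(q+4)},\qquad h_k=h^{2+\tau^k},\qquad x^1=\dots=x^q=x^0 .$$

For $k=0,1,2,\dots$ evaluate $F$ at

$$z^k=x^k+h_kv^{l(k)}.$$

If $k\ge q$, continue as follows.

1. Let $P_k$ be the mapping whose $i$-th component is the element of $\Pi_k$, in the $q$ unknowns of $f_i$, that interpolates $f_i$ at $z^0,\dots,z^k$.
2. If $k=q$, put $B_q=P_q'(x^q)$. If $k>q$, obtain $B_k$ from $B_{k-1}$ by replacing the columns of group $l(k)$ with those of $P_k'(x^k)$.
3. Obtain $x^{k+1}$ by applying $q$ times the mapping $\Phi_k(y)=y-B_k^{-1}P_k(y)$ to $x^k$.

Steps 1–3 need no evaluation of $F$. When $q=n$, a single column changes at each iteration $k>q$, so the factorization of $B_k$ can be updated as in [10]. A cyclic replacement of columns was used by Polak [13], at the price of an additional evaluation per iteration.

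**Theorem 2.1:** *Under the General Hypotheses there exists $\varepsilon>0$, depending only on $n$, $K$ and a bound for $\|A^{-1}\|$, such that if $0<\|x^0-x^*\|\le\varepsilon$ then $0<h<1$, the method is well defined, and*

$$\|x^k-x^*\|\le\theta\, h^{2+\tau^k}\qquad(k=0,1,2,\dots). \tag{4}$$

*In particular, the $R$-order is at least $\tau_q$.*

*Proof:* The letter $C$ denotes constants with the same dependence as $\varepsilon$. By reducing $\varepsilon$ we make $h$ positive and as small as we need, with $\|x^0-x^*\|\le Ch^{q+4}$. By (2), $\tau^q\le q+1$, so $h_q\ge h^{q+3}$. Thus (4) holds for $k\le q$.

Put $\gamma_k=h_{k+1}/h_k=h^{(\tau-1)\tau^k}$. This sequence decreases, and we may assume that $\gamma_0\le1/100$ and $10Kh\le1$.

Suppose that (4) holds up to some $k\ge q$. Then Lemma 2.1 applies to each $f_i$, with the origin at $x^*$. Since $1-\tau^{-q}=\tau^{-1}$ and $k+1\le(d+1)q$,

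$$\sum_{m=0}^d(2+\tau^{k-mq})=2(d+1)+\tau^{k+1}-\tau^{k+1-(d+1)q}\ge(2+\tau^{k+1})+d .$$

Therefore $E\le10q^2(10K)^{d+1}h^dh_{k+1}\le Chh_{k+1}$.

For $\|x-x^*\|\le h_k$ we also have $\|F'(x)-A\|\le Ch_k\le Ch^2\gamma_k$. Hence

$$\|P_k(x^*)\|\le Chh_{k+1},\qquad \|P_k'(x)-A\|\le Ch\gamma_k\quad\text{for }\|x-x^*\|\le h_k. \tag{5}$$

The same estimates hold at the earlier iterations. Each column of $B_k$ is a column of some $P_a'(x^a)$ with $\max\{q,k-q+1\}\le a\le k$. So $\|B_k-A\|\le Ch\gamma_{k-q+1}$, and for small $h$ the matrix $B_k$ is nonsingular with $\|B_k^{-1}\|\le2\|A^{-1}\|$.

By (5) and the mean value theorem, for small $h$ and $\|y-x^*\|\le\theta h_k$,

$$\|\Phi_k(y)-x^*\|\le\tfrac12\gamma_{k-q+1}\|y-x^*\|+\tfrac14\theta h_{k+1}.$$

Thus $\Phi_k$ maps this ball into itself. By (2), $\gamma_{k-q+1}^q\le\gamma_k$. After $q$ applications,

$$\|x^{k+1}-x^*\|\le\tfrac12\gamma_k\theta h_k+\tfrac12\theta h_{k+1}=\theta h_{k+1}. \qquad □$$

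## 3. Optimality Theorem

Let $\mathcal H$ be the real Hilbert space of the separable entire functions

$$g(x)=g_0+\sum_{j=1}^n\sum_{m\ge1}g_{jm}\frac{x_j^m}{m!},\qquad \|g\|_{\mathcal H}^2=g_0^2+\sum_{j,m}g_{jm}^2<\infty .$$

For $F\in\mathcal H^n$ put $\|F\|_{\mathcal H}=\max_i\|f_i\|_{\mathcal H}$. Define the functionals $\delta_c(g)=g(c)$ and $\partial_j^m(c)(g)=(\partial^mg/\partial x_j^m)(c)$ for $m\geq1$. On the cube $[-1,1]^n$, the Cauchy–Schwarz inequality shows that $\delta_c$ has norm at most $2n$ and that $\partial_j^m(c)$ has norm at most $2$. Consequently, on this cube,

$$|g(c)-g(c')|\le2n\|g\|_{\mathcal H}\|c-c'\|. \tag{6}$$

**The Admissible Methods:** A *measurement* is a column $\lambda(F)=(\lambda(f_1),\dots,\lambda(f_n))^T$, where $\lambda$ is a continuous linear functional on $\mathcal H$. Examples are $F(z)$, a product $F'(z)v$, and any higher directional derivative of $F$.

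An *admissible method* is any deterministic rule which, for each $k\ge0$, produces a point $x^k$ and a functional $\lambda_k$ from the columns $\lambda_0(F),\dots,\lambda_{k-1}(F)$. A method that stops is continued by repeating its last point. No regularity of the rule is assumed. All the methods based on values of $F$ are admissible if we count one iteration per evaluation.

Let $0<\eta\le1/(4n)$, and let $\mathcal F_\eta$ be the set of $F\in\mathcal H^n$ with $\|F-\mathrm{id}\|_{\mathcal H}\le\eta$. For such an $F$ we have $\|F'(x)-I\|\le1/2$ on $[-1,1]^n$ and $\|F(0)\|\le\eta$. So $F$ has exactly one zero $x^*$ in this cube, and $\|x^*\|\le2\eta$.

We need some notation from exterior algebra. Let $W\subset\mathcal H$ be a subspace of finite dimension, and identify functionals restricted to $W$ with vectors of $W$. We write $|\cdot|_W$ for the Euclidean norm of their exterior products. Thus $|\psi_1\wedge\dots\wedge\psi_p|_W^2$ is a Gram determinant. Two standard facts will be used.

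(i) For a single functional $\psi$, $|\xi\wedge\psi|_W\le|\xi|_W|\psi|_W$.

(ii) If $\omega$ is a product of functionals that are independent on $W$, and $U$ is their common kernel in $W$, then $|\omega\wedge\xi|_W=|\omega|_W|\xi|_U$. In particular, if $W'$ is a hyperplane of $W$ with unit normal $u$, then $|\xi|_{W'}=|\xi\wedge u|_W$.

For a multi-index $\alpha$ define

$$\omega_\alpha(c)=\delta_c\wedge\bigwedge_{j=1}^n\bigwedge_{m=1}^{\alpha_j}\partial_j^m(c),$$

and put $\mathbf 1=(1,\dots,1)$. Separability enters through the identity $\frac{\partial}{\partial c_j}\partial_i^m(c)=0$ for $i\ne j$.

**Lemma 3.1:** *Let $W'\subset W$ have codimension at most one, let $c\in[-1,1]^n$, and let $0<r\le1\le\Gamma$. Call $\alpha$ regular if, at $c$,*

$$r\,|\partial\omega_\alpha/\partial c_j|_X\le\Gamma|\omega_\alpha|_X\qquad(j=1,\dots,n;\ X=W,W'). \tag{7}$$

*Then the following statements hold at $c$.*

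*(a) Suppose that $\alpha+\mathbf 1$ is regular, $R>0$, and $|\omega_{\beta+\mathbf 1}|_W\ge R|\omega_\beta|_W$ for $\beta=\alpha,\alpha+e_1,\dots,\alpha+e_n$. Then*

$$|\omega_{\alpha+\mathbf 1}|_{W'}\ge\frac{Rr}{3n\Gamma}\,|\omega_\alpha|_{W'}.$$

*(b) Suppose that $0\neq\alpha\in\{0,1\}^n$ and that $\alpha-e_j$ is regular whenever $\alpha_j=1$. Then*

$$|\omega_\alpha|_W\le\Big(\frac{2\Gamma|\delta_c|_W}{r}+2n\Big)\max_{\alpha_j=1}|\omega_{\alpha-e_j}|_{W'}.$$

*Proof:* (a) We may assume that $W'\ne W$ and $|\omega_\alpha|_W>0$. Let $u$ be a unit normal of $W'$ in $W$. Let $U$ be the common kernel in $W$ of the factors of $\omega_\alpha$. In the rest of this part all functionals, including $u$, are restricted to $U$, and $|\cdot|=|\cdot|_U$. Put

$$D_j=\partial_j^{\alpha_j+1}(c),\qquad E_j=\partial_j^{\alpha_j+2}(c),\qquad D=D_1\wedge\dots\wedge D_n,$$

and let $D^{(j)}$ be $D$ with $D_j$ replaced by $E_j$.

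When we differentiate $\omega_{\alpha+\mathbf 1}$ with respect to $c_j$, every term but one has a zero factor or a repeated factor. The remaining term is $\pm\omega_\alpha\wedge D^{(j)}$. By (ii), the hypotheses therefore become

$$|D|\ge R,\qquad |D\wedge E_j|\ge R|D_j|,\qquad r|D^{(j)}|\le\Gamma|D|,\qquad r|D^{(j)}\wedge u|\le\Gamma|D\wedge u|.$$

Write $u=\sum_ja_jD_j+v$, with $v$ orthogonal to all the $D_j$. Then $|D\wedge u|=|D||v|\ge R|v|$. Moreover,

$$D^{(j)}\wedge u=\pm a_j\,D\wedge E_j+D^{(j)}\wedge v .$$

Thus

$$R|a_j||D_j|\le|a_j||D\wedge E_j|\le|D^{(j)}\wedge u|+|D^{(j)}||v|\le(2\Gamma/r)|D\wedge u|.$$

Adding these inequalities, we get $R|u|\le(1+2n\Gamma/r)|D\wedge u|\le(3n\Gamma/r)|D\wedge u|$. By (ii), multiplication by $|\omega_\alpha|_W$ gives the assertion.

(b) Write $\omega_\alpha=\delta_c\wedge\xi$. Decompose each factor into its component in $W'$ and its normal component, and expand. Terms with two normal components vanish. Hence

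$$|\omega_\alpha|_W\le2|\delta_c|_W|\xi|_{W'}+\sum_{\alpha_j=1}|\partial_j^1(c)|_W\,|\omega_{\alpha-e_j}|_{W'} .$$

If $\alpha_j=1$, then $\xi=\pm\partial\omega_{\alpha-e_j}/\partial c_j$. Now apply (7) and $|\partial_j^1(c)|_W\le2$. □

We also use two classical inequalities for a real polynomial $p$ of total degree at most $\Delta\geq1$ on a cube $Q\subset\mathbb R^n$ of half-side $r$.

*Markov's inequality* gives $r|\partial p/\partial c_j|\le\Delta^2\max_Q|p|$ on $Q$. It extends to polynomials with values in a Euclidean space by taking inner products.

*The inequality of Brudnyi and Ganzburg* ([3]) states that

$$\max_Q|p|\le(4n\operatorname{vol}Q/\operatorname{vol}S)^\Delta\sup_S|p|$$

for every $S\subset Q$ of positive measure. It implies that, for $0<s<1$,

$$\operatorname{vol}\{c\in Q:\ |p(c)|<(s/4n)^\Delta\max\nolimits_Q|p|\}\le s\operatorname{vol}Q. \tag{8}$$

**Theorem 3.1:** *Let $0<\eta\le1/(4n)$. There exists $\Lambda=\Lambda(n,\eta)$ such that for every admissible method there is an $F\in\mathcal F_\eta$ for which*

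$$\|x^k-x^*\|\ge\exp(-\Lambda\tau_n^k)\qquad(k=0,1,2,\dots).$$

*Proof:* Here $C$ denotes constants that depend only on $n$ and $\eta$.

*Step 1: Construction of $F$.* Let $\mathcal H^N$ consist of the elements of $\mathcal H$ of degree at most $N+1$. Put

$$\kappa=\frac{\eta}{5n},\qquad \Delta_N=(N+1)(nN+n+1),\qquad s_N=2^{-n-3}(N+2)^{-n-2},\qquad \Gamma_N=\Delta_N^2\Big(\frac{4n}{s_N}\Big)^{\Delta_N}.$$

Then $\log\Gamma_N\le C(N+1)^3$. For $\alpha\in\{0,\dots,N+1\}^n$, the restriction of $\omega_\alpha(c)$ to a subspace of $\mathcal H^N$ is a polynomial in $c$ of degree at most $\Delta_N$.

We construct mappings $F^k$, points $c^k$ with $F^k(c^k)=0$, and closed subspaces $V_k\subset\mathcal H$. We start with $F^0=\mathrm{id}$, $c^0=0$ and $V_0=\mathcal H$. Let $\nu_k$ be the norm of $\delta_{c^k}$ on $V_k$, so that $\nu_0=1$. Let $Q_k$ be the cube with centre $c^k$ and half-side

$$r_k=\kappa\,16^{-k}\nu_k ,$$

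and put $W_k^N=V_k\cap\mathcal H^N$. We verify inductively that $\nu_k>0$, $Q_k\subset Q_0$ and $\|F^k\|_{\mathcal H}\le2$.

Let $x^k$ and $\lambda_k$ be produced by the method from the answers given so far, and set $V_{k+1}=V_k\cap\ker\lambda_k$. Choose $c^{k+1}$ such that

$$\|c^{k+1}-c^k\|\le r_k/2,\qquad \|c^{k+1}-x^k\|\ge r_k/4,$$

and such that, for all $N\ge0$, all $\alpha\in\{0,\dots,N+1\}^n$ and $X=W_k^N,W_{k+1}^N$,

$$|\omega_\alpha(c^{k+1})|_X\ge\frac{\Delta_N^2}{\Gamma_N}\max_{c\in Q_k}|\omega_\alpha(c)|_X. \tag{9}$$

This is possible. The first condition admits the fraction $2^{-n}$ of $Q_k$, and the second excludes at most the fraction $4^{-n}\le2^{-n-1}$. By (8), applied to the polynomials $|\omega_\alpha|_X^2$, the conditions (9) exclude at most the fraction $\sum_N2(N+2)^ns_N<2^{-n-2}$.

For large $N$ the space $W_{k+1}^N$ is not zero, so (9) with $\alpha=0$ gives $\nu_{k+1}>0$. By (6),

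$$\text{the norm of $\delta_c$ on $V_k$ is at most $2\nu_k$ for all } c\in Q_k. \tag{10}$$

Hence $\nu_{k+1}\le2\nu_k$, $r_{k+1}\le r_k/8$ and $Q_{k+1}\subset Q_k$.

Take $g\in V_k$ of norm one with $g(c^k)=\nu_k$. By (6), $g(c^{k+1})\ge\nu_k/2$ and $\|F^k(c^{k+1})\|\le2nr_k$. Define

$$F^{k+1}(x)=F^k(x)-\frac{g(x)}{g(c^{k+1})}F^k(c^{k+1}),$$

and give the method the answer $\lambda_k(F^{k+1})$. Then $F^{k+1}(c^{k+1})=0$ and $\|F^{k+1}-F^k\|_{\mathcal H}\le4n\kappa16^{-k}$. These bounds add up to less than $\eta$, which completes the induction.

Thus $F^k$ converges to some $F\in\mathcal F_\eta$, whose zero is $x^*=\lim c^k$. The components of $F-F^{k+1}$ lie in $V_{k+1}$, so $\lambda_k(F)=\lambda_k(F^{k+1})$. The points $x^k$ are therefore the iterates of the method applied to $F$. Since $x^*\in Q_{k+1}$,

$$\|x^k-x^*\|\ge r_k/4-r_{k+1}\ge r_k/8. \tag{11}$$

*Step 2: Two estimates for the volumes.* Fix $N$ and write $\Gamma=\Gamma_N$, $W_k=W_k^N$ and

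$$M_k(\alpha)=\max_{c\in Q_k}|\omega_\alpha(c)|_{W_k}.$$

Let $\alpha\in\{0,\dots,N+1\}^n$. By (9) and the inclusion $Q_{k+1}\subset Q_k$,

$$\Gamma^{-1}M_i(\alpha)\le|\omega_\alpha(c^{k+1})|_{W_i}\le M_i(\alpha)\qquad(i=k,k+1). \tag{12}$$

By (9) and Markov's inequality, $\alpha$ is regular in the sense of (7) for $c=c^{k+1}$, $r=r_k$, $W=W_k$ and $W'=W_{k+1}$.

We claim that, for $0\le k\le N$ and $\alpha\in\{0,\dots,N-k\}^n$,

$$M_k(\alpha+\mathbf 1)\ge R_kM_k(\alpha),\qquad R_k=(2n)^{-nN-1}\prod_{i<k}\frac{r_i}{3n\Gamma^3}. \tag{13}$$

At $c=0$ the factors of $\omega_{\alpha+\mathbf 1}$ are orthonormal on $\mathcal H^N$. So $M_0(\alpha+\mathbf 1)\ge1$, while $M_0(\alpha)\le(2n)^{nN+1}$. This proves (13) for $k=0$.

Suppose that (13) holds for some $k<N$, and let $\alpha\in\{0,\dots,N-k-1\}^n$. By (12), the hypotheses of Lemma 3.1(a) hold at $c^{k+1}$ with $R=R_k/\Gamma$. Its conclusion and (12) give (13) for $k+1$.

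Next, let $T_k(p)$ be the maximum of $M_k(\alpha)$ over the $\alpha\in\{0,1\}^n$ with exactly $p$ ones. Lemma 3.1(b), (10) and (12) give

$$T_k(p)\le C\,16^k\Gamma^2\,T_{k+1}(p-1)\qquad(1\le p\le n). \tag{14}$$

*Step 3: The recurrence.* For each $k$ define

$$a_k=\max_{c\in Q_k}|\delta_c|_{W_k^k}.$$

In the notation of Step 2, $a_N=T_N(0)$. Also $a_k\le M_k(0)$ for $k\le N$, because $\mathcal H^k\subset\mathcal H^N$. By (10),

$$r_k\ge\tfrac12\kappa16^{-k}a_k. \tag{15}$$

Let $N\ge n$. Applying (14) $n$ times and then (13), we obtain

$$a_N\ge e^{-C(N+1)^3}M_{N-n}(\mathbf 1)\ge e^{-C(N+1)^3}R_{N-n}\,a_{N-n}.$$

By (15), this yields

$$a_N\ge e^{-C(N+1)^4}\prod_{i=0}^{N-n}a_i. \tag{16}$$

If $N<n$, then (16) holds with an empty product, by $N$ applications of (14) and $T_0(N)\ge1$. In particular, all the $a_N$ are positive.

Put $S_N=\sum_{i\le N}\max\{0,-\log a_i\}$, with $S_N=0$ for $N<0$. By (16),

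$$S_N\le S_{N-1}+S_{N-n}+C(N+1)^4 .$$

Since $\tau_n^{-1}+\tau_n^{-n}=1$, induction gives

$$S_N\le C\tau_n^N\sum_{i\le N}(i+1)^4\tau_n^{-i}.$$

The series converges, so $a_N\ge\exp(-C\tau_n^N)$. The theorem follows from (11) and (15). □

**Corollary 3.1:** *Fix $n$ and a sufficiently small $\eta>0$. The least number of measurements with which an admissible method can guarantee an error of at most $\epsilon$ for every $F\in\mathcal F_\eta$ is*

$$\frac{\log\log(1/\epsilon)}{\log\tau_n}+O(1)\qquad(\epsilon\to0).$$

*The same formula holds if only values of $F$ are allowed.*

*Proof:* The lower bound is Theorem 3.1. For the upper bound, stop if $F(0)=0$, and otherwise apply Theorem 2.1 with $q=n$ and $x^0=0$. On $\mathcal F_\eta$ we may take $K=4$, and we have $\|A^{-1}\|\le2$, $\|x^*\|\le2\eta$ and $h\le\eta^{1/(n+4)}$. The point $x^k$ requires at most $k+1$ evaluations. □

The sparse case of Theorem 2.1 cannot be improved in terms of $q$ alone. Indeed, for any $n\ge q$ consider the systems $(G(x_1,\dots,x_q),x_{q+1},\dots,x_n)$ with $G$ separable. Their unknowns can be partitioned into $q$ groups, and Theorem 3.1 applied to $G$ bounds the order by $\tau_q$.

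## 4. Comparison of Efficiencies

Table 1 lists the orders per evaluation of $F$ that are guaranteed for the following methods:

(B) Broyden's method, $2^{1/(2n)}$ ([7]).

(MN) The modified discretized Newton method with the best restart period, $\max_m(m+1)^{1/(n+m)}$ ([1]).

(S) The sequential secant method in general position, $\tau_{n+1}$ ([12]).

(New) The method of Section 2 with $q=n$, for separable analytic systems, $\tau_n$.

**Table 1**

| $n$ | B | MN | S | New |
|---|---|---|---|---|
| 2 | 1.189 | 1.320 | 1.466 | 1.618 |
| 3 | 1.122 | 1.260 | 1.380 | 1.466 |
| 5 | 1.072 | 1.196 | 1.285 | 1.325 |
| 10 | 1.035 | 1.130 | 1.184 | 1.197 |

The entries are values of these formulas, not experimental results. By Theorem 3.1, the last column is also an upper bound for the worst-case order of every admissible method, on any class that contains some $\mathcal F_\eta$. This includes the method of [10], with any pivot rule and any schedule of discretized Newton restarts.

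Five of the ten test problems of [10], namely Problems 1, 2, 3, 9 and 10, have the form (1). Problem 3 is tridiagonal. For tridiagonal systems we may take $q=3$, so Theorem 2.1 gives an order of at least $\tau_3=1.465\ldots$ per evaluation in every dimension $n\ge3$.

## 5. Conclusions

For separable analytic systems with a regular solution, the best worst-case order that a deterministic method can obtain from one measurement per iteration is $\tau_n$. It is attained with function values only, without restarts, and with one column of the iteration matrix changed at a time.

These results count evaluations and assume exact arithmetic. The proposed method stores all previous function values, solves an interpolation problem of growing size, and solves $q$ linear systems with the same matrix at each iteration. We have not tested it numerically.

Theorem 3.1 does not cover randomized methods, products $w^TF'(z)$, or cost models in which the components $f_i$ or the terms $F_j$ are evaluated separately at a reduced price. The optimal order for a prescribed sparsity pattern, such as the tridiagonal one, also remains to be determined.
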